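# Kernel machines: a single contraction for infinite depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using a weighted norm, we give a short proof of the theorem of Vertechi and Bergomi on infinite-depth kernel machines. The theorem concerns a Lipschitz operator-valued kernel that is compatible with a continuous filtration of a Hilbert space. It asserts that, for each $f$ in the reproducing kernel Hilbert space, the equation $x=a+f(x)$ has exactly one solution, jointly continuous in $f$ and $a$. We show that each such $f$ is a contraction for an equivalent norm, and that this reduces to one estimate on a single kernel section. No decomposition of $f$ into layers is needed.

## 1 Introduction

**Background.** Vertechi and Bergomi [9] model a neural network as an endofunction $f$ of the space of all its activations, and its forward pass as the inverse of $\mathrm{id}-f$. Their main existence result [9, Thm. 5] produces entire Hilbert spaces of such networks with infinite depth. Its proof cuts $f$ into time slices, shows that each slice is a small element of the Hilbert space and hence a contraction, and then reassembles the slices. The reassembly rests on a notion of independence, a theorem on sums of machines, and a layering of the dependency graph [9, Def. 3, Thms. 1–2, Cor. 1]. We know of no other proof; the sequel [10] is devoted to finite depth.

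Equations of this kind are abstract Volterra equations, which have a long history: see [4] for existence and uniqueness in Hilbert space, and [3] for dependence on parameters. For differential equations, Bielecki [2] observed that an exponentially weighted norm makes subdivision of the time interval unnecessary. His method has since been applied to many integral and causal equations [1, 5, 7].

**Aim.** Our goal is to prove [9, Thm. 5], with the same hypotheses and conclusion, from the reproducing property and Banach's fixed point theorem alone.

**Contributions.** Invertibility of $\mathrm{id}-f$ is not preserved by sums, so it cannot be checked on a spanning set. We replace it with a stronger property that can: *the Lipschitz constant of $f$ in a Bielecki norm tends to zero as the weight gets steeper*. The functions with this property form a closed subspace, and one inequality shows that it contains every kernel section. This removes the slicing of $f$, the action of the projections on the function space, and the whole reassembly step. It also shows that plain fixed point iteration converges faster than any geometric rate.

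The weighted norm is Bielecki's idea, and Proposition 1 is the textbook contraction principle with parameters. From [9] we keep the Lipschitz bound given by the kernel, the approximation by finite sums of sections, and the use of uniform continuity of the filtration. That functions inherit Lipschitz continuity and causality from their kernel also appears in [8, Lemma 1, Thm. 4]. Our contribution is the reduction above and the estimate that completes it (Steps 2 and 3 of the proof).

**Structure.** Section 2 recalls parametric machines and the contraction principle. Section 3 recalls operator-valued kernels, proves the theorem, and draws two consequences.

## 2 Machines

### 2.1 Stable state

We use the terminology of [9, Sect. 2.1].

**Definition 1.** Let $X$ be a Banach space. A continuous map $f\colon X\to X$ is a *machine* if each continuous map $g\colon Z\to X$ on a topological space $Z$ determines exactly one continuous $h\colon Z\to X$ with
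$$h=g+f\circ h .$$
This $h$ is the *stable state*. A jointly continuous family of machines $f_p(x)$, indexed by a topological space $P$, is a *parametric machine* if the stable states $h_p(z)$ are jointly continuous whenever the inputs $g_p(z)$ are.

### 2.2 Convergence

Banach's fixed point theorem states that a $q$-Lipschitz self-map $F$ of a Banach space, with $q<1$, has a unique fixed point $x^*$, and that for every starting point $a$,
$$\|F^k(a)-x^*\|\le \frac{q^k}{1-q}\,\|F(a)-a\|. \tag{1}$$
Definition 1 involves only the topology of $X$, so we may apply this theorem in any equivalent norm.

**Proposition 1.** *Let $(p,x)\mapsto f_p(x)$ be a continuous map $P\times X\to X$. Suppose that for each $p_0\in P$ there is an equivalent norm $|\cdot|$ on $X$ in which $f_p$ is $\frac12$-Lipschitz for all $p$ near $p_0$. Then $f_p$ is a parametric machine.*

*Proof.* By Banach's theorem, $x=a+f_p(x)$ has a unique solution $S(p,a)$ for every $p\in P$ and $a\in X$. Let $x_0=S(p_0,a_0)$ and $x=S(p,a)$, with $p$ near $p_0$. Then
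$$|x-x_0|\le |a-a_0|+\tfrac12|x-x_0|+|f_p(x_0)-f_{p_0}(x_0)| ,$$
so $x\to x_0$ as $(p,a)\to(p_0,a_0)$. Thus $S$ is continuous. Since $h=g+f_p\circ h$ is equivalent to $h(z)=S(p,g(z))$ for all $z$, both parts of Definition 1 follow. ∎

## 3 Kernel machines

### 3.1 Operator-valued kernels

Let $X$ be a Hilbert space and $\mathcal L(X)$ its space of bounded operators. As in [9], an *operator-valued kernel* is a map $K\colon X\times X\to\mathcal L(X)$ with self-adjoint values such that all finite matrices $\langle c_i,K(x_i,x_j)c_j\rangle$ are positive semidefinite.

Its *reproducing kernel Hilbert space* (RKHS) [6] is the Hilbert space $H$ of functions $X\to X$ that contains the *sections* $K_zc:=K(\cdot,z)c$ and satisfies
$$\langle f,K_zc\rangle_H=\langle f(z),c\rangle\qquad\text{for all } f\in H,\ z,c\in X .$$
A function orthogonal to all sections vanishes, so the sections span a dense subspace of $H$. Taking $f=K_zc$ shows that $K_z\colon X\to H$ is bounded. Hence $f(z)=K_z^*f$ and $K(x,y)=K_x^*K_y$. The distance induced by $K$ is therefore
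$$d_K(x,y):=\|K(x,x)+K(y,y)-2K(x,y)\|^{1/2}=\|K_x-K_y\|,$$
and
$$\|f(x)-f(y)\|\le \|f\|_H\,d_K(x,y). \tag{2}$$

**Definition 2.** [9, Sect. 4.1] We call $K$ a *kernel machine* when evaluation $(f,x)\mapsto f(x)$ is a parametric machine with parameter space $H$.

### 3.2 Infinite depth kernel machines

**Definition 3.** [9, Sect. 4.3] A *continuous filtration* of $X$ is an increasing family of closed subspaces $\{X_t\}_{t\in[t_0,T]}$, from $X_{t_0}=0$ to $X_T=X$, whose orthogonal projections $\pi_t$ make $t\mapsto\pi_tc$ norm-continuous for each $c\in X$.

**Theorem 1.** [9, Thm. 5] *Let $\pi_t$ be the projections of a continuous filtration of a Hilbert space $X$. Suppose that an operator-valued kernel $K$ and a constant $\lambda>0$ satisfy, for all $x,y\in X$ and $t\in[t_0,T]$,*

1. $d_K(x,y)\le\lambda\|x-y\|$,
2. $K(x,y)\pi_t=\pi_tK(x,y)=\pi_tK(\pi_tx,\pi_ty)$.

*Then $K$ is a kernel machine.*

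*Proof.* Translate time so that $t_0=0$, and put $\pi_t=0$ for $t<0$. For each integer $n\ge1$, let
$$\|x\|_n=\sup_{0\le t\le T}2^{-nt}\|\pi_tx\| .$$
This is an equivalent norm, as $2^{-nT}\|x\|\le\|x\|_n\le\|x\|$. Write $L_n(f)$ for the Lipschitz constant of $f$ in this norm. We claim that
$$\lim_{n\to\infty}L_n(f)=0\qquad\text{for every } f\in H. \tag{3}$$

*Step 1: a bound independent of $n$.* By hypothesis 2, $K(w,x)\pi_t$ is unchanged when $x$ is replaced by $\pi_tx$. That is, $K_x\pi_t=K_{\pi_tx}\pi_t$, and taking adjoints gives $\pi_tf(x)=\pi_tf(\pi_tx)$ for all $f\in H$. By (2) and hypothesis 1,
$$\|\pi_t(f(x)-f(y))\|\le\lambda\|f\|_H\,\|\pi_t(x-y)\| .$$
Multiplying by $2^{-nt}$ and taking the supremum over $t$ yields
$$L_n(f)\le\lambda\|f\|_H . \tag{4}$$

*Step 2: sections.* Let $f=K_zc$. By uniform continuity of $t\mapsto\pi_tc$,
$$\omega_n:=\sup_{0\le t\le T}\|(\pi_t-\pi_{t-1/n})c\|\longrightarrow0 .$$
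Fix $x,y\in X$ and set $v=f(x)-f(y)$. Given $t\in[0,T]$, let $\Delta=\pi_t-\pi_{t-1/n}$ and $\tilde f=K_z\Delta c$. Since $\Delta=\pi_t\Delta$ and $\Delta$ commutes with the values of $K$, we have $\Delta v=\pi_t(\tilde f(x)-\tilde f(y))$. Applying (4) to $\tilde f$, we get
$$2^{-nt}\|\pi_tv\|\;\le\;2^{-nt}\|\pi_{t-1/n}v\|+2^{-nt}\|\Delta v\|\;\le\;\tfrac12\|v\|_n+\lambda\|K_z\|\,\omega_n\,\|x-y\|_n ,$$
where the factor $\frac12$ comes from $2^{-nt}=\frac12\,2^{-n(t-1/n)}$. Take the supremum over $t$ and subtract $\frac12\|v\|_n$ from both sides. This gives $L_n(f)\le2\lambda\|K_z\|\,\omega_n\to0$.

*Step 3: density.* As $L_n$ is subadditive, (3) holds for any finite sum $\hat f$ of sections. For arbitrary $f\in H$, subadditivity and (4) then give
$$\limsup_{n\to\infty}L_n(f)\le\lambda\|f-\hat f\|_H ,$$
which can be made arbitrarily small. This proves (3).

Finally, given $f_0\in H$, choose $n$ with $L_n(f_0)\le\frac14$. By (4), $L_n(f)\le\frac12$ whenever $\|f-f_0\|_H\le\frac1{4\lambda}$. Evaluation $(f,x)\mapsto K_x^*f$ is jointly continuous, because $x\mapsto K_x$ is continuous in operator norm by hypothesis 1. Proposition 1 now shows that $K$ is a kernel machine. ∎

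#### 3.2.1 Computing the stable state

The iteration $h_0=\mathrm{id}$, $h_{k+1}=\mathrm{id}+f\circ h_k$ is shown in [9, Sect. 2.2] to converge for nilpotent linear maps and for contractions. By (3), it converges for every $f\in H$, however large $\|f\|_H$ is.

**Corollary 1.** *In the setting of Theorem 1, for each $f\in H$ and $q\in(0,1)$ there is a constant $C$ such that*
$$\|h_k(a)-(\mathrm{id}-f)^{-1}(a)\|\le C\,q^k\,\|f(a)\|\qquad\text{for all } a\in X,\ k\ge0 .$$

*Proof.* Choose $n$ with $L_n(f)\le q$, and apply (1) to $F=a+f$ in the norm $\|\cdot\|_n$. Returning to the original norm gives $C=2^{nT}/(1-q)$. ∎

**Remark 1.** The same norms handle the other infinite-depth family of [9], the Volterra machines, by Bielecki's classical computation. Let $X=L^2([0,T],\mathbb R^d)$, with $\pi_t$ the multiplication by $\mathbf 1_{[0,t]}$, and let
$$V(x)(t)=\int_0^t\phi(t,s,x(s))\,ds,$$
where $\phi$ is continuous and $\kappa$-Lipschitz in its last argument. By the Cauchy–Schwarz inequality,
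$$|V(x)(r)-V(y)(r)|^2\le\kappa^2T\,\|\pi_r(x-y)\|^2\le\kappa^2T\,4^{nr}\|x-y\|_n^2 .$$
Integrating over $r\in[0,t]$ gives $L_n(V)\le\kappa\sqrt{T/n}$, so $V$ is a machine by Proposition 1. If $K$ satisfies the hypotheses of Theorem 1 for this filtration, then $V+f$ is also a machine for every $f\in H$, with no independence assumption.

## 4 Conclusions

Every function in the RKHS of Theorem 1 is a contraction in a suitable equivalent norm. The weight discounts the distant past, and continuity of the filtration makes the recent past of a kernel section negligible. Linearity and density extend this from sections to the whole space. Existence, uniqueness, continuity in the parameter, and convergence of the forward iteration then all come from one application of the contraction principle.
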